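# A Short Proof that Simple Mechanisms Are Approximately Optimal for a Subadditive Buyer with Independent Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinstein and Weinberg proved that when a single buyer's valuation is monotone and subadditive over independent items, either item prices or one price on the grand bundle earns a constant fraction of the optimal revenue. We give an elementary, self-contained proof in three short steps. It uses no core-tail decomposition, duality, virtual values or Talagrand-type concentration. It recovers their theorem in its original form, with the same efficiently computable item prices, and replaces the coefficients 314 and 24 by 4 and 12.

In the same setting, a standard prophet-inequality argument then gives an approximation ratio of 12, improving the ratio 40 of Cai and Zhao. It also shows that the optimal revenue is monotone up to a factor of 12.

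## 1. Introduction

A seller has $n$ items and faces one buyer, whose valuation comes from a known distribution $D$. With one item, a posted price is optimal [Mye81, RZ83]. With more, the optimal mechanism may need lotteries, and its revenue can fall when values rise [HR15]. It is therefore natural to compare the optimal revenue, $\mathrm{Rev}$, with that of the best item pricing, $\mathrm{SRev}$, and that of the best price on the grand bundle, $\mathrm{BRev}$.

For an additive buyer with independent items, one of these two is always a constant-factor approximation [BILW14], a result that built on [HN17, LY13]. Rubinstein and Weinberg [RW15] extended this to subadditive valuations over independent items, a model that covers $k$-demand, constrained additive and fractionally subadditive buyers. Their main theorem is

$$\mathrm{Rev}\le 314\,\mathrm{SRev}^*_{\vec q}+24\,\mathrm{BRev},$$

where $\mathrm{SRev}^*_{\vec q}$ is an easily computed lower bound on the revenue of an explicit item pricing. This paper gives a short proof of that theorem.

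**Informal Theorem 1.** *For one buyer whose valuation is monotone and subadditive over independent items, $\mathrm{Rev}\le 4\,\mathrm{SRev}^*_{\vec q}+12\,\mathrm{BRev}$ for a suitable $\vec q$. The vector $\vec q$ and the item prices come from one binary search and $n$ single-item pricing problems.*

### 1.1 Challenges in the Earlier Proofs

A proof has to deal with two difficulties. First, a subadditive valuation does not split exactly across items, and a small error in value can cause a large change in payment. Second, the bundle price must capture the value of many items together, although that value is not a sum of independent variables.

Rubinstein and Weinberg condition on the set of unusually valuable items (the tail), and separate it from the others (the core) by an approximate marginal mechanism lemma. They bound the tail by a recursion that halves the set of items, followed by a third-moment estimate. They bound the core by Schechtman's inequality [Sch03], which rests on Talagrand's concentration theory.

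The simplest earlier proof that we know is the single-buyer analysis of Cai and Zhao [CZ17], which gives a ratio of 40. It relaxes the valuation and obtains virtual values from a flow in a Lagrangian dual. It then bounds one term through the single-dimensional "copies" setting, and splits the other into a core and a tail. The core again needs the Talagrand–Schechtman inequality.

### 1.2 Techniques

We handle each difficulty with one direct inequality. No outside theorem on mechanisms or concentration is invoked.

**Bounding each payment.** We show the seller's menu to an imaginary buyer who cares only about item $i$, and values it twice as much as the real buyer does. This bounds the real payment by twice the revenue of a random price on item $i$, plus twice the value of the remaining items. The random price depends only on the menu, so we may choose $i$ *after* seeing the valuation.

**Bounding the remaining items.** Reveal the items in order, and delete the one at which the value of the revealed set first exceeds $s$. If the others are still worth more than $2s$, then the unrevealed items must be worth more than $s$ on their own. Deleting one item therefore squares the tail probability. The integral of the squared tail is at most $2\,\mathrm{BRev}$.

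**Bounding the single item.** A price below the median of the largest item value is charged to the bundle. A price above it is counted by $\mathrm{SRev}^*_{\vec q}$.

### 1.3 Discussion, Related Work and Open Problems

The ingredients have precedents.

- Doubling values is equivalent to halving prices. Our first inequality is thus a form of the discounting argument usually attributed to Nisan, which also drives the approximate marginal mechanism lemma of [RW15]; see [LPS24] for a later version of that lemma. Relating revenue to utilities at scaled prices appears in [CTT19]. The description of a single-item mechanism as a random price is classical [Mye81, RZ83].
- Charging one item to its revenue and the others to their value goes back to Hart and Nisan [HN17]. It is also the shape of the duality benchmarks in [CDW16, CZ17], which are the closest relatives of Lemma 3.2.
- The stopping argument in Lemma 3.3 is the one behind the Hoffmann-Jørgensen inequality for sums of independent random vectors [HJ74].
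- The proxy $\mathrm{SRev}^*_{\vec q}$, the cutoff $t$ and the induced item pricing are from [RW15]. Using a sample as a price is from [DRY15].
- For *additive* buyers, Huang [Hua26] recently gave a proof that also avoids duality and the core-tail decomposition, with ratio $1+\pi^2/6$. That paper also uses the minimum of two independent bundle values, which it reaches by a different, coordinate-by-coordinate argument. Giannakopoulos and Hahn [GH26] place the additive ratio between 2.19 and 2.5.

What is new, to our knowledge, is the combination. The payment bound holds for all items at once, so the item that the stopping argument needs to delete can be removed, and concentration becomes unnecessary.

The best ratio for a subadditive buyer with independent items remains open, between 2.19 and 12. We do not treat multiple buyers.

## 2. Preliminaries

The buyer is risk-neutral and quasi-linear. For a lottery $\phi$ over subsets of $[n]$, write $v(\phi)=\mathbb E_{S\sim\phi}[v(S)]$ and $\phi(i)=\Pr_{S\sim\phi}[i\in S]$. A mechanism assigns a lottery $\phi_v$ and an expected payment $p(v)$ to each possible valuation $v$. Its *menu* $\mathcal M$ consists of these pairs and the option $(\emptyset,0)$. It is *truthful* if $(\phi_v,p(v))$ always maximizes $v(\phi)-p$ over $(\phi,p)\in\mathcal M$.

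A buyer who is indifferent at a posted price buys. An infinite price withholds the item, and $\infty\cdot 0=0$. We write $z_+=\max\{z,0\}$.

### 2.1 Subadditive valuations over independent items

**Definition 2.1** ([RW15]). A distribution $D$ is *subadditive over independent items* if $v\sim D$ is generated from independent random variables $x_1,\dots,x_n$ and has the following properties.

1. *No externalities:* $v(S)$ is a function of $(x_i)_{i\in S}$ alone.
2. *Monotonicity:* $0=v(\emptyset)\le v(S)\le v(T)$ whenever $S\subseteq T$.
3. *Subadditivity:* $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.

Throughout, $D$ is such a distribution. Values may be unbounded and may have atoms.

### 2.2 Notation

- $X_i=v(\{i\})$ is the value of item $i$, and $D_i$ is its distribution.
- $V=v([n])$ is the value of the grand bundle.
- $Z=\min_i v([n]\setminus\{i\})$ is the least value left by deleting one item.
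- $\mathrm{Rev}$ and $\mathrm{SRev}$ are the suprema of expected revenue over truthful mechanisms and over item pricings, respectively.
- $\mathrm{BRev}=\sup_r r\Pr[V\ge r]$.
- $\mathrm{Rev}_q(D_i)=\sup\{r\Pr[X_i\ge r]:\Pr[X_i\ge r]\le q\}$.
- $\mathrm{SRev}^*_{\vec q}=\prod_i(1-q_i)\cdot\sum_i\mathrm{Rev}_{q_i}(D_i)$.
- $\mathrm{Single}=\sup_{\vec r\in[0,\infty]^n}\mathbb E\big[\max_i r_i\mathbf 1\{X_i>r_i\}\big]$.

**Remark 2.2.** As in [RW15], we regard binary search on the distribution functions of the $D_i$, and optimal pricing of a single item, as efficient operations. Both are exact and take polynomial time when the $D_i$ have explicitly listed finite supports. If the supremum defining some $\mathrm{Rev}_{q_i}(D_i)$ is not attained, prices approaching it give revenue approaching the stated guarantee. The upper bounds on $\mathrm{Rev}$ do not depend on these conventions.

## 3. Main Result: A Short Proof of the Constant-Factor Approximation

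**Theorem 3.1.** *Let $D$ be subadditive over independent items, and set*

$$t=\min\Big\{s\ge0:\prod_i\Pr[X_i\le s]\ge\tfrac12\Big\},\qquad q_i=\Pr[X_i>t].$$

*Then*

$$\mathrm{Rev}\le 4\,\mathrm{SRev}^*_{\vec q}+12\,\mathrm{BRev}.$$

*Both $\vec q$ and an item pricing that earns at least $\mathrm{SRev}^*_{\vec q}$ can be computed efficiently, in the sense of Remark 2.2.*

**Proof outline.** Section 3.1 bounds $\mathrm{Rev}$ in terms of $\mathbb E[Z]$ and $\mathrm{Single}$. Sections 3.2 and 3.3 bound these two quantities.

### 3.1 Decomposing the Payment

**Lemma 3.2.** $\mathrm{Rev}\le 2\,\mathrm{Single}+2\,\mathbb E[Z]$.

*Proof.* Fix a truthful mechanism with menu $\mathcal M$. For $z\ge0$, let

$$U_i(z)=\sup_{(\phi,p)\in\mathcal M}\big(z\,\phi(i)-p\big).$$

This is the utility of a buyer who values item $i$ at $z$ and cares about nothing else.

Fix a valuation $v$ and an item $i$. Write $u=v(\phi_v)-p(v)$ and $\delta_i=v([n]\setminus\{i\})$. By monotonicity and subadditivity, every lottery $\phi$ satisfies

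$$X_i\,\phi(i)\le v(\phi)\le X_i\,\phi(i)+\delta_i.$$

The left inequality and truthfulness give $U_i(X_i)\le u$. The right inequality gives

$$U_i(2X_i)\ge 2X_i\,\phi_v(i)-p(v)\ge 2u+p(v)-2\delta_i.$$

Therefore

$$p(v)\le U_i(2X_i)-2U_i(X_i)+2\delta_i.\tag{1}$$

The function $U_i$ is a supremum of lines with slopes in $[0,1]$, and it is finite at $X_i$. It is thus finite, convex, nondecreasing and 1-Lipschitz. Its right derivative is then the distribution function of a random variable in $[0,\infty]$, which we call $2\rho_i$. Integrating,

$$U_i(z)=U_i(0)+\mathbb E_\rho\big[(z-2\rho_i)_+\big].$$

The option $(\emptyset,0)$ ensures that $U_i(0)\ge0$. So for every $x\ge0$,

$$U_i(2x)-2U_i(x)\le 2\,\mathbb E_\rho\big[(x-\rho_i)_+-(x-2\rho_i)_+\big]\le 2\,\mathbb E_\rho\big[\rho_i\mathbf 1\{x>\rho_i\}\big].\tag{2}$$

The distributions of $\rho_1,\dots,\rho_n$ depend only on the menu, and we draw these variables independently of $v$. For each $v$, apply (1) and (2) to an item with $\delta_i=Z$. This gives

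$$p(v)\le 2\,\mathbb E_\rho\Big[\max_j\rho_j\mathbf 1\{X_j>\rho_j\}\Big]+2Z.$$

Now average over $v$ and exchange the two expectations. For each fixed $\vec\rho$, the expected maximum is at most $\mathrm{Single}$. ∎

### 3.2 The Remaining Items

**Lemma 3.3.** *For every $s\ge0$, $\ \Pr[Z>2s]\le\Pr[V>s]^2$.*

*Proof.* For $k\in[n]$, let $A_k$ be the event $v([k-1])\le s<v([k])$, where $[0]=\emptyset$. By monotonicity, these events partition $\{V>s\}$. Let $B_k$ be the event $v(\{k+1,\dots,n\})>s$. Then $\Pr[B_k]\le\Pr[V>s]$. Also $A_k$ and $B_k$ are independent, because they depend on disjoint sets of items.

Suppose that $Z>2s$. Then $V>s$, so some $A_k$ occurs. For that $k$,

$$2s<v([n]\setminus\{k\})\le v([k-1])+v(\{k+1,\dots,n\})\le s+v(\{k+1,\dots,n\}),$$

so $B_k$ occurs too. Hence $\Pr[Z>2s]\le\sum_k\Pr[A_k]\Pr[B_k]\le\Pr[V>s]^2$. ∎

**Corollary 3.4.** *If $V'$ is an independent copy of $V$, then*

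$$\mathbb E[Z]\le 4\,\mathbb E\big[V'\mathbf 1\{V\ge V'\}\big]\le 4\,\mathrm{BRev}.$$

*Proof.* By Lemma 3.3 and the symmetry between $V$ and $V'$,

$$\mathbb E[Z]=2\int_0^\infty\Pr[Z>2s]\,ds\le 2\int_0^\infty\Pr[V>s]^2\,ds=2\,\mathbb E[\min\{V,V'\}]\le 4\,\mathbb E\big[V'\mathbf 1\{V\ge V'\}\big].$$

The last expectation is the revenue from offering the grand bundle at the random price $V'$, so it is at most $\mathrm{BRev}$. ∎

### 3.3 The Single Item

**Lemma 3.5.** $\mathrm{Single}\le t+2\,\mathrm{SRev}^*_{\vec q}$, *and the bundle price $t$ earns at least $t/2$.*

*Proof.* For any prices $\vec r$,

$$\max_i r_i\mathbf 1\{X_i>r_i\}\le t+\sum_{i:\,r_i>t}r_i\mathbf 1\{X_i\ge r_i\}.$$

A price $r_i>t$ sells with probability at most $q_i$, so the sum has expectation at most $\sum_i\mathrm{Rev}_{q_i}(D_i)$. This is at most $2\,\mathrm{SRev}^*_{\vec q}$, because $\prod_i(1-q_i)\ge\frac12$. For the second claim, the minimality of $t$ gives $\Pr[V\ge t]\ge\Pr[\max_iX_i\ge t]\ge\frac12$. ∎

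*Proof of Theorem 3.1.* Lemma 3.2, Corollary 3.4 and Lemma 3.5 give

$$\mathrm{Rev}\le 4\,\mathrm{SRev}^*_{\vec q}+2t+8\,\mathbb E\big[V'\mathbf 1\{V\ge V'\}\big]\le 4\,\mathrm{SRev}^*_{\vec q}+12\,\mathrm{BRev}.\tag{3}$$

Binary search finds $t$, and hence $\vec q$. (Using any cutoff in $[t,(1+\varepsilon)t]$ only changes 12 to $12+4\varepsilon$.) Give item $i$ the price $r_i$ that attains $\mathrm{Rev}_{q_i}(D_i)$. By subadditivity, a set $S$ yields utility at most $\sum_{j\in S}(X_j-r_j)$. So the buyer purchases item $i$ whenever $X_i\ge r_i$ and $X_j<r_j$ for all $j\ne i$. This event has probability at least $\Pr[X_i\ge r_i]\prod_j(1-q_j)$. Multiplying by $r_i$ and summing over $i$ shows that the revenue is at least $\mathrm{SRev}^*_{\vec q}$. ∎

The bundle price needs no optimization either. Use the item prices with probability $\frac14$, the bundle price $t$ with probability $\frac14$, and a sampled bundle price $V'$ with probability $\frac12$. By the first inequality in (3), the expected revenue is at least $\mathrm{Rev}/16$.

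The proof of the main theorem is now complete. The remaining sections record further consequences.

## 4. A Better Ratio and Approximate Revenue Monotonicity

The constant improves if we compare with $\mathrm{SRev}$ itself. The next lemma is the usual threshold proof of the prophet inequality [SC84], applied to pricing as in [CHMS10].

**Lemma 4.1.** $\mathrm{Single}\le 2\,\mathrm{SRev}$.

*Proof.* Fix $\vec r$, discard the items with $r_i=\infty$, and let $y_i=\Pr[X_i>r_i]$. By continuity, some $\theta\ge0$ satisfies $\theta=\sum_i(r_i-\theta)_+y_i$. Then

$$\mathbb E\big[\max_i r_i\mathbf 1\{X_i>r_i\}\big]\le\theta+\sum_i(r_i-\theta)_+y_i=2\theta.$$

Offer each item with $r_i\ge\theta$ at price $r_i$, and withhold the others. Call an offered item *attractive* if $X_i>r_i$, and let $\pi$ be the probability that no item is attractive.

By subadditivity, a set with no attractive item has utility at most zero. So if an attractive item exists, the buyer purchases a set containing one. She then pays at least $\theta$. She pays at least $r_i$ if $i$ is the only attractive item, which for an offered item has probability at least $y_i\pi$. The revenue is therefore at least

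$$(1-\pi)\theta+\pi\sum_i(r_i-\theta)_+y_i=\theta.\qquad ∎$$

**Corollary 4.2.** *If $D$ is subadditive over independent items, then*

$$\mathrm{Rev}\le 4\,\mathrm{SRev}+8\,\mathrm{BRev}\le 12\max\{\mathrm{SRev},\mathrm{BRev}\}.$$

*If $D^+$ is also subadditive over independent items, and can be coupled with $D$ so that $v^+(S)\ge v(S)$ for all $S$, then $\mathrm{Rev}(D)\le 12\,\mathrm{Rev}(D^+)$.*

*Proof.* Lemma 3.2 and Corollary 3.4 give $\mathrm{Rev}(D)\le 2\,\mathrm{Single}(D)+8\,\mathrm{BRev}(D)$. Lemma 4.1 then gives the first claim. Neither $\mathrm{Single}$ nor $\mathrm{BRev}$ decreases when values rise. Applying Lemma 4.1 to $D^+$ therefore gives $\mathrm{Rev}(D)\le 4\,\mathrm{SRev}(D^+)+8\,\mathrm{BRev}(D^+)\le 12\,\mathrm{Rev}(D^+)$. ∎

## 5. A Deterministic Price for the Grand Bundle

Rubinstein and Weinberg also note that a median can serve as the bundle price in their 338-approximation. A fixed quantile works here as well, for a seller who prefers not to post a sampled price.

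**Proposition 5.1.** *In the setting of Theorem 3.1, let $a=\min\{s\ge0:\Pr[V>s]\le\frac16\}$. Then $\mathrm{BRev}\le\max\{3a,\,12\,\mathrm{SRev}^*_{\vec q}\}$. Consequently, either the bundle price $a$ or the item pricing of Theorem 3.1 earns at least $\mathrm{Rev}/220$.*

*Proof.* Write $G(s)=\Pr[V>s]$. Subadditivity gives $V\le Z+\max_iX_i$, so Lemma 3.3 implies

$$G(3s)\le G(s)^2+\sum_i\Pr[X_i>s].$$

Since $V\ge\max_iX_i$, we have $a\ge t$. For $s>a$ it follows that $G(s)\le\frac16$ and $\sum_i s\Pr[X_i>s]\le 2\,\mathrm{SRev}^*_{\vec q}$. Thus

$$3s\,G(3s)\le\tfrac12\,s\,G(s)+6\,\mathrm{SRev}^*_{\vec q}.$$

The finite quantity $b_K=\sup_{0\le s\le K}sG(s)$ therefore satisfies $b_K\le\max\{3a,\ \frac12b_K+6\,\mathrm{SRev}^*_{\vec q}\}$. Hence $b_K\le\max\{3a,\,12\,\mathrm{SRev}^*_{\vec q}\}$, and $b_K\to\mathrm{BRev}$ as $K\to\infty$.

The price $a$ earns at least $a/6$. If $R$ is the larger revenue of the two pricings, then $\mathrm{BRev}\le18R$, and Theorem 3.1 gives $\mathrm{Rev}\le(4+12\cdot18)R=220R$. ∎
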